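# A SHARP THRESHOLD FOR THE AVERAGING WEIGHT OF A NONMONOTONE LEVENBERG-MARQUARDT METHOD AT CURVED CUBIC SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonmonotone Levenberg-Marquardt (LM) method of Zhao and Tang, with averaging weight $\tau$ and LM parameter $\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta]$, where $\theta\in[0,1)$ and $\delta\in(0,3)$. We consider isolated solutions at which some equations are homogeneous of degree three and the others define a curved manifold. Every infinite sequence of iterates converging to such a solution does so either at least R-linearly or at the exact rate $k^{-\gamma}$, where $1/\gamma=\max\{4-3\delta,2/3\}$. These solutions occur in weighted linear complementarity problems without strict complementarity. For strictly convex weighted centering problems satisfying a rank condition and a coupling condition, and for $4/3<\delta<2$, we find a sharp threshold. From a set of starting points of density one at the solution, the error asymptotically decreases by the factor $2/3$ every two iterations if $\tau<65/81$, and is of exact order $k^{-3/2}$ if $\tau>65/81$.

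**Keywords** Nonlinear equations, Levenberg-Marquardt method, nonmonotone technique, singular solution, weighted linear complementarity problem.

**MSC(2010)** 65K05, 65H10, 90C33.

## 1. Introduction

Let $F:\mathbb R^N\to\mathbb R^N$ have a locally Lipschitz Jacobian $J$. The Levenberg-Marquardt (LM) method for the system
$$F(z)=0$$
uses the trial steps
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\tag{1.1}$$
where $F_k=F(z_k)$ and $J_k=J(z_k)$. Under a local error bound, the choice $\lambda_k=\|F_k\|^\delta$ gives quadratic convergence. This was shown by Yamashita and Fukushima [15] for $\delta=2$ and by Fan and Yuan [5] for $\delta\in[1,2]$. Fan [4] introduced a factor $\mu_k$ controlled by a ratio test. Zhao and Tang [17] took
$$\lambda_k=\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta],\qquad\delta\in(0,3),\tag{1.2}$$
and measured the actual reduction from the running average
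$$W_{k+1}=(1-\tau)W_k+\tau\|F_{k+1}\|^2,\qquad\tau\in(0,1].\tag{1.3}$$
Such averages go back to Zhang and Hager [16] and Gu and Mo [10], and $\tau=1$ is the monotone case. Under a local error bound, the order obtained in [17] is $\min\{1+\delta,4-\delta,2\}$. The method was then applied to Potra's weighted linear complementarity problem (wLCP) [13] through the function
$$\phi^c(a,b)=(a+b)^3-(a^2+b^2+2c)^{3/2},\qquad c\ge0.\tag{1.4}$$

In that theory $\tau$ has no effect on the rate. However, the application leads outside the theory. If a solution has a pair $x_i=s_i=0$, the equation $\phi^0(x_i,s_i)=0$ is homogeneous of degree three, and the local error bound fails if the solution is isolated. Each positive weight contributes a hyperbola, so the iterates have to follow a curved valley of $\|F\|$. We ask: *how much nonmonotonicity does the method need in order to converge linearly at such a solution?*

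Several lines of work are close to this question. Griewank [8] studied the linear convergence of Newton's method from starlike domains at singular roots, and the factor $2/3$ at a cubic singularity is classical. Izmailov, Kurennoy and Solodov [11] treated full LM steps at singular roots, and the acceptance of full steps was studied in [6, 7]. These three papers assume 2-regularity, which fails here. The superlinear rates under Hölderian error bounds in [1, 14] need an exponent above $1/2$, while ours is $1/3$. Łojasiewicz-type analyses of LM methods [1] and of averaged nonmonotone methods (e.g., [12]) give upper bounds on the error, which cannot show that one value of $\tau$ is better than another. The idea of allowing the merit function to rise in a curved valley is due to [2, 9]. Davis, Drusvyatskiy and Jiang [3] obtained nearly linear convergence of gradient descent along such a valley by prescribing a schedule of short and long steps.

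In this paper we answer the question for $\theta\in[0,1)$ and for the solutions described in Assumption 2.1. We prove that a sequence of iterates converging to such a solution is either at least R-linearly convergent or has one exact sublinear rate, which depends only on $\delta$. For $4/3<\delta<2$, the critical weight is
$$\tau^*=1-(2/3)^4=65/81.$$
If $\tau<\tau^*$, nearby starting points in an explicit open cone lead to an alternation of short and long steps, and to linear convergence. If $\tau>\tau^*$, nearby starting points outside an arbitrarily thin cone lead to errors of exact order $k^{-3/2}$. To our knowledge, no such threshold for an averaged nonmonotone rule has been published.

The rest of the paper has five sections. Section 2 recalls the method and collects estimates. Section 3 finds the possible rates, and Section 4 establishes the threshold. Section 5 treats the wLCP, and Section 6 concludes.

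## 2. The LM method and basic estimates

Write $f=\|F\|^2$ and $g=J^TF$. A subscript $k$ denotes evaluation at $z_k$.

**Algorithm 2.1** (The method of [17], with $\theta<1$)

**Step 0:** Fix $\mu_0>\underline\mu>0$, $0<p_0\le p_1\le p_2<1$, $\theta\in[0,1)$, $\tau\in(0,1]$, $\delta\in(0,3)$ and $z_0$. Let $W_0=f_0$ and $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise obtain $\lambda_k$ and $d_k$ from (1.2) and (1.1).

**Step 2:** Let $Pred_k=f_k-\|F_k+J_kd_k\|^2$ and $\rho_k=(W_k-f(z_k+d_k))/Pred_k$.

**Step 3:** Let $z_{k+1}=z_k+d_k$ if $\rho_k\ge p_0$, and $z_{k+1}=z_k$ otherwise. Obtain $W_{k+1}$ from (1.3).

**Step 4:** Let $\mu_{k+1}$ be $4\mu_k$ if $\rho_k<p_1$, $\mu_k$ if $p_1\le\rho_k\le p_2$, and $\max\{\mu_k/4,\underline\mu\}$ if $\rho_k>p_2$. Increase $k$ and return to Step 1.

A sequence generated by the algorithm is called a *run*. Iteration $k$ is *successful* if $\rho_k\ge p_0$ and *very successful* if $\rho_k>p_2$. We put $\Delta_k=z_{k+1}-z_k$.

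By induction, $f_k\le W_k$ and $W_{k+1}\le W_k$. By (1.3), $f_k$ and $W_k$ have the same limit along an infinite run, and
$$W_k-W_{k+1}\ge\tau p_0Pred_k\quad\text{if $k$ is successful},\tag{2.1}$$
$$W_k\le(1-\tau/2)W_{k-1}\quad\text{if }f_k\le W_k/2.\tag{2.2}$$
Since $Pred_k\le f_k$, we also have
$$\rho_k\ge1-f(z_k+d_k)/f_k\quad\text{if }f(z_k+d_k)\le f_k.\tag{2.3}$$

We place the solution at the origin. The following assumption is in force throughout Sections 2–4.

**Assumption 2.1.** *$F=(G,H)$, where $H$ has $\ell$ components, $1\le\ell<N$, and:*

(a) *$G$ is $C^3$ near $0$, $G(0)=0$, and $G'(0)$ is surjective. We put $T=\ker G'(0)$.*

(b) *$H(tz)=t^3H(z)$ for $t\ge0$, and $H(u)\ne0$ for $u\in T\setminus\{0\}$.*

(c) *$B(u):=\frac12G''(0)[u,u]\neq0$ for $u\in T\setminus\{0\}$.*

Condition (c) says that the manifold $G=0$ is curved in every tangent direction. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projectors onto $T$ and $T^\perp$, and put
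$$r=\|z\|,\qquad e=\|G(z)\|.$$
We work in a sufficiently small closed ball $U$ centered at $0$. The letters $c,C$ denote positive constants that remain valid when $U$ is reduced, and $a\asymp b$ means $cb\le a\le Cb$. Constants depend only on $F$ and the parameters, except that in asymptotic statements about one run they may depend on that run.

By homogeneity, $H'(z)z=3H(z)$ and $\|H'(z)\|\le Cr^2$, and $H'$ has Lipschitz constant $Ct$ on the ball of radius $t$. Moreover,
$$G(z+d)=G(z)+G'(z)d+B(d)+O((r+\|d\|)\|d\|^2).\tag{2.4}$$

**Lemma 2.1.** *For $z,z+d\in U$,*
$$\|F(z)\|\asymp e+r^3,\qquad\|g(z)\|\asymp e+r^5,\tag{2.5}$$
$$\|d\|^2\le C\big(e+\|G'(z)d\|+\|G(z+d)\|\big).\tag{2.6}$$

**Proof.** Choose $\varepsilon>0$ such that $\|H(u)\|\ge c\|u\|^3$ and $\|B(u)\|\ge c\|u\|^2$ whenever $\|\Pi^\perp u\|\le\varepsilon\|u\|$. Since $\|\Pi^\perp z\|\le C(e+r^2)$, either $e\ge cr$ or $\|H(z)\|\ge cr^3$. This gives the first relation.

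We have $g=G'^TG+H'^TH$, with $\|G'^TG\|\asymp e$ and $\|H'^TH\|\le Cr^5$. This gives the second relation if $e\ge C_0r^5$ with $C_0$ large. If $e<C_0r^5$, then $\|G'(z)z\|\le Cr^2$, and the relation follows from $z^Tg=G^TG'z+3\|H\|^2\ge cr^6$.

If $\|\Pi^\perp d\|>\varepsilon\|d\|$, then $\|G'(z)d\|\ge c\|d\|$ and (2.6) holds. Otherwise (2.6) follows from (2.4). □

As $\theta<1$, for $z_k\in U$ we have
$$\lambda_k\asymp\mu_k\|F_k\|^\delta\asymp\mu_k(e_k+r_k^3)^\delta.\tag{2.7}$$
Put $\nu_k=\mu_kW_k^{\delta/2}$. Then $\lambda_k\le C\nu_k$, and $\lambda_k\asymp\nu_k$ if $f_k>W_k/2$.

**Lemma 2.2.** *Let $d$ be the LM step at $z\in U\setminus\{0\}$ with parameter $\lambda>0$. Let $\hat d=-G'(z)^+G(z)$, where $^+$ denotes the pseudoinverse. Then $\hat d=-\Pi^\perp z+O(r^2)$, and*
$$\|d-\hat d\|\le C(\sqrt\lambda\,e+r^5/\lambda),\qquad\|d\|\le C(e+r^5/\lambda),\tag{2.8}$$
$$\|d\|\le r/3+Ce+Cr^2(e+r^2)/\sqrt\lambda,\tag{2.9}$$
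$$\|G+G'd\|\le C(\lambda e+r^5+r^4\|d\|),\tag{2.10}$$
$$Pred=\|Jd\|^2+2\lambda\|d\|^2\ge c\|g\|^2/(1+\lambda).\tag{2.11}$$
*If $e\le r^2$, then also $Pred\ge cr^{10}/(r^4+\lambda)$.*

**Proof.** The formula for $\hat d$ follows from Taylor's theorem. Let $E=J^TJ+\lambda I$. For every vector $h$,
$$d=h-\lambda E^{-1}h-E^{-1}J^T(F+Jh).\tag{2.12}$$
Here $0\preceq\lambda E^{-1}\preceq I$ and $\|E^{-1}J^T\|\le1/(2\sqrt\lambda)$.

Take $h=\hat d$. Then $\|\hat d\|\le Ce\le Cr$ and $J^T(F+J\hat d)=H'^T(H+H'\hat d)=O(r^5)$. Also $\hat d=J^T(\omega,0)$ with $\|\omega\|\le Ce$. This proves (2.8).

Let $v$ be the orthogonal projection of $z$ onto $\ker G'(z)$, so that $\|z-v\|\le C(e+r^2)$. Put $\bar d=\hat d-v/3$. Since $H=H'z/3$, we have $F+J\bar d=(0,H'(\bar d+z/3))$. Hence
$$\|\bar d+z/3\|\le C(e+r^2),\qquad\|F+J\bar d\|\le Cr^2(e+r^2).\tag{2.13}$$
As $\|\bar d\|\le r/3+Ce$, taking $h=\bar d$ in (2.12) proves (2.9).

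The normal equations read $G'^T(G+G'd)=-H'^T(H+H'd)-\lambda d$. Together with (2.8), they give (2.10).

Expanding $Pred$ gives the identity in (2.11), and hence $Pred\ge g^TE^{-1}g$, which gives the inequality. Finally, if $e\le r^2$, then $g^Tv=H^TH'v\ge cr^6$ and $v^TEv\le Cr^2(r^4+\lambda)$. The last assertion follows from $g^TE^{-1}g\ge(g^Tv)^2/v^TEv$. □

**Lemma 2.3.** (a) *There is $C_1$ such that iteration $k$ is very successful whenever $z_k\in U$ and $\lambda_k\ge C_1\|F_k\|$.*

(b) *An infinite run that eventually stays in $U$ converges to $0$.*

**Proof.** (a) By (2.11), $\|d_k\|^2\le Pred_k/(2\lambda_k)\le\|F_k\|/(2C_1)$. The Lipschitz continuity of $J$ gives
$$f(z_k+d_k)-\|F_k+J_kd_k\|^2\le C\|F_k\|\|d_k\|^2\le(C/C_1)Pred_k.$$
So $\rho_k>p_2$ if $C_1$ is large.

(b) Suppose that $\lim f_k>0$. By (2.5), $\|g_k\|$ is bounded away from zero. By (a) and (2.7), $\mu_k$ and $\lambda_k$ are bounded, so infinitely many iterations are successful. By (2.1) and (2.11), each reduces $W_k$ by at least a fixed amount, which is impossible. Thus $f_k\to0$, and $r_k\to0$ by (2.5). □

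## 3. Convergence rates of Algorithm 2.1

In this section we determine the possible rates of a run converging to $0$. Define
$$\beta=\min\{3\delta,10/3\},\qquad\gamma=1/(4-\beta).$$
We call an infinite run *slow* if $r_k\asymp k^{-\gamma}$ and $\|F_k\|\asymp k^{-3\gamma}$ as $k\to\infty$.

Fix $K$ such that $\|H(z)\|^2\le Kr^6/4$. Suppose that $z_j\in U$, $W_j\ge Kr_j^6$, $f_j>W_j/2$, and $j$ is successful. Then $e_j^2\ge W_j/4$, so (2.1), (2.5) and (2.11) yield
$$\|g_j\|^2\ge cW_j,\qquad W_j-W_{j+1}\ge c\|g_j\|^2/(1+\lambda_j).\tag{3.1}$$

**Lemma 3.1.** *There is $\varepsilon_0>0$ with the following property. If $z_k\ne0$, $W_k\le\varepsilon_0r_k^4$, and $z_j\in U$ for all $j\ge k$, then the run is infinite, converges to $0$, and satisfies $W_j\asymp f_j\asymp r_j^6$ for large $j$.*

**Proof.** We may assume $W_k\le1$. For successful $j\ge k$, the numbers $e_j$, $\|G'(z_j)d_j\|$ and $e_{j+1}$ are at most $W_j^{1/2}$. Hence (2.6) gives
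$$\|\Delta_j\|\le CW_j^{1/4}\qquad(j\ge k).\tag{3.2}$$
We claim that, for $k\le a\le b$,
$$W_j\ge Kr_j^6\ \text{ for all }a\le j<b\quad\Longrightarrow\quad\|z_b-z_a\|\le C_2W_a^{1/4}.\tag{3.3}$$
Divide the successful indices in $[a,b)$ into three classes.

Along those with $f_j\le W_j/2$, the values $W_j$ decrease geometrically by (2.2). Along those with $f_j>W_j/2$ and $\lambda_j\le1$, they decrease geometrically by (3.1). By (3.2), the steps in these two classes have total length at most $CW_a^{1/4}$.

For the remaining indices, $\lambda_j>1$. Then (3.1) and $\|d_j\|\le\|g_j\|/\lambda_j$ give $W_j-W_{j+1}\ge cW_j^{1/2}\|\Delta_j\|$. Thus $\|\Delta_j\|\le C(W_j^{1/2}-W_{j+1}^{1/2})$, and summation proves (3.3).

Take $\varepsilon_0=\min\{1,(2C_2)^{-4}\}$, and let $\mathcal I=\{j\ge k:W_j<Kr_j^6\}$. Let $j>k$. If $\mathcal I\cap[k,j)$ is empty, (3.3) gives $r_j\ge r_k/2$. Otherwise, let $a$ be its largest element. By (3.2) and (3.3),
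$$\|z_j-z_a\|\le CW_a^{1/4}\le Cr_a^{3/2}\le r_a/2.$$
Hence $r_j\ge r_a/2>0$ and $W_j\le W_a\le64Kr_j^6$.

In both cases $z_j\neq0$, so the run is infinite by (2.5). It converges to $0$ by Lemma 2.3. The first case is therefore impossible for large $j$. Since $W_j\ge f_j\ge cr_j^6$, the proof is complete. □

**Lemma 3.2.** *An infinite run with $z_j\to0$ and $W_j\asymp r_j^6$ for large $j$ is slow.*

**Proof.** All indices below are large. We have $e_j\le Cr_j^3$, $\|F_j\|\asymp r_j^3$ and $\lambda_j\asymp\mu_jr_j^{3\delta}$. The bound (3.2) applies and gives $r_{j+1}/r_j\to1$.

*Step 1: $\lambda_j\le Cr_j^\beta$.* We first show that $j$ is very successful if $\lambda_j\ge Lr_j^{10/3}$, where $L\geq1$ is a large constant. By Lemma 2.3 we may assume $\lambda_j\le1$. Omitting the index, Lemma 2.2 gives
$$e^2+r^{10}/\lambda\le C\,Pred,\qquad\|G+G'd\|\le e+\|Jd\|\le C\,Pred^{1/2}.$$
It also gives $\|d\|\le Cr^{5/3}$ and
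$$\|d\|^4\le C(e^4+r^{20}/\lambda^4)\le C(e^2+L^{-3})Pred.$$
We expand $G$ and $H$ separately and use $\|d\|^2\le Pred/\lambda$ to obtain
$$\begin{aligned}f(z+d)-\|F+Jd\|^2&\le C\big(\|G+G'd\|\|d\|^2+\|d\|^4+r^4\|d\|^2\big)\\&\le C(e+L^{-3/2}+r^{2/3})Pred.\end{aligned}$$
Thus $\rho_j>p_2$ for large $L$ and $j$.

Now let $\xi_j=\mu_jr_j^{3\delta-\beta}\asymp\lambda_j/r_j^\beta$, and note that $\mu_j\ge\xi_j$. If $\xi_j$ exceeds a suitable constant, then $\mu_{j+1}=\mu_j/4$, so $\xi_{j+1}\le\xi_j$. In every case $\xi_{j+1}\le8\xi_j$. Hence $\xi_j$ is bounded. In particular, Lemma 2.2 gives
$$Pred_j\ge c(e_j^2+r_j^{10-\beta}).\tag{3.4}$$

*Step 2: $r_k\ge ck^{-\gamma}$.* If $j<j'$ are consecutive successful indices, then $e_{j+1}=e_{j'}$. So (2.6), (2.11) and (3.4) give $\|\Delta_j\|^4\le C(Pred_j+Pred_{j'})$. By (2.1),
$$\sum_{j\ge a,\ j\text{ successful}}(\|\Delta_j\|^4+e_j^2)\le CW_a\le Cr_a^6.\tag{3.5}$$
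Given $k$, let $a<k$ be the last index with $r_a\ge2r_k$. Then $a\to\infty$ as $k\to\infty$, $r_a\le3r_k$, and $\|z_k-z_a\|\ge r_a/2$. Hölder's inequality and (3.5) give
$$r_a/2\le Ck^{3/4}r_a^{3/2}.$$
Hence $k\ge cr_a^{-2/3}$, which is the claim when $\beta=10/3$.

When $\beta=3\delta$, (2.8) gives $\|\Delta_j\|\le C(e_j+r_j^{5-\beta})$. Also $r_j\le Cr_a$ for $j\ge a$, because $W_j$ is nonincreasing. By (3.5),
$$r_a/2\le C(k^{1/2}r_a^3+kr_a^{5-\beta}).$$
Hence $k\ge cr_a^{\beta-4}$, as claimed.

*Step 3: $r_k\le Ck^{-\gamma}$.* Let $\alpha=1/(6\gamma)$. For successful $j$, (2.1) and (3.4) give $W_j-W_{j+1}\ge cW_j^{1+\alpha}$. By convexity, $W_{j+1}^{-\alpha}-W_j^{-\alpha}\ge c$.

Let $S_k$ count the successful iterations before $k$. The update of $\mu_k$ gives $k-2S_k\le\log_4(\mu_k/\mu_0)$, and the right side is $O(\log k)$ by the first two steps. Thus $S_k\ge k/3$ for large $k$. It follows that $W_k^{-\alpha}\ge ck$, which is the claim. □

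**Lemma 3.3.** *An infinite run with $z_j\to0$ and $W_j\ge Kr_j^6$ for large $j$ satisfies $\limsup r_k^{1/k}<1$.*

**Proof.** We have $W_j\to0$. Every large index $j$ is of one of three types.

(A) Either $f_j\le W_j/2$, or $j$ is successful and $\nu_j\le4$. By (2.2) or (3.1), $W_j\le qW_{j-1}$ or $W_{j+1}\le qW_j$, for a fixed $q\in(0,1)$.

(B) $f_j>W_j/2$ and $\nu_j>4$. Then $\lambda_j\ge c$ and $\mu_j\ge4\underline\mu$. By Lemma 2.3, $j$ is very successful, so $\nu_{j+1}\le\nu_j/4$.

(C) $f_j>W_j/2$ and $j$ is unsuccessful. By Lemma 2.3, $\nu_j\le C\|F_j\|\le1/4$, so $\nu_{j+1}\le1$.

Let $a_k,b_k,c_k$ count these types before $k$. The quantity $\max\{0,\log_4\nu_j\}$ increases by at most one in (A), decreases by at least one in (B), and stays zero in (C). Hence $b_k\le a_k+O(1)$.

Next, $\log_4\mu_j$ increases by one in (C) and never decreases by more than one. If $j<k$ is the last index of type (C), then $\mu_{j+1}\le W_k^{-\delta/2}$. Hence
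$$c_k\le a_k+b_k+C\log(1/W_k)+O(1).$$
Finally, $W_k\le Cq^{a_k/2}$. Together these bounds give $k\le C\log(1/W_k)+O(1)$. The result follows from $r_k^6\le CW_k$. □

We can now state the first main result.

**Theorem 3.1.** *Under Assumption 2.1, every infinite run of Algorithm 2.1 that converges to $0$ has exactly one of the following properties:*

(i) *it converges at least R-linearly, and $W_k>\varepsilon_0\|z_k\|^4$ for all large $k$;*

(ii) *it is slow, that is, $\|z_k\|\asymp k^{-\gamma}$ and $\|F_k\|\asymp k^{-3\gamma}$, where $\gamma=1/(4-3\delta)$ for $\delta\le10/9$ and $\gamma=3/2$ for $\delta\ge10/9$.*

**Proof.** If $W_k\le\varepsilon_0r_k^4$ for infinitely many $k$, apply Lemmas 3.1 and 3.2. Otherwise $W_k>\varepsilon_0r_k^4\ge Kr_k^6$ for large $k$, and Lemma 3.3 applies. □

## 4. The threshold for the averaging weight

### 4.1. Parameters that force slow convergence

We call an infinite run *tangential* if $z_k\to0$ and $e_k/r_k\to0$. We first show that this is the usual behavior when $\delta<2$.

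**Lemma 4.1.** *Let $\delta<2$. There is $\eta>0$ such that, for $z_k\in U$,*
$$\|d_k\|\le r_k/3+Ce_k+Cr_k^{1+\eta},\qquad\|G(z_k+d_k)\|\le C(\lambda_k+r_k)r_k.\tag{4.1}$$
*Along every infinite run converging to $0$, $\lambda_k\to0$. Moreover, $\sup_k(\lambda_k+r_k)\to0$ as $z_0\to0$.*

**Proof.** By (2.7), the last term of (2.9) is at most $C(r^2e^{1-\delta/2}+r^{4-3\delta/2})$. This proves the first inequality, and in particular $\|d_k\|\le Cr_k$. The second follows from (2.4) and (2.10).

Suppose that $z_j\in U$ and $\mu_{j+1}>\mu_j$. We claim that $\lambda_j\le Cf_jW_j^{-1/2}$. If $f_j\ge W_j/8$, this follows from Lemma 2.3. Otherwise
$$f(z_j+d_j)>W_j-Pred_j\ge7W_j/8,\qquad\|F_j+J_jd_j\|^2\le W_j/8.$$
The Lipschitz continuity of $J$ then gives $\|d_j\|^2\ge cW_j^{1/2}$, and the claim follows from $2\lambda_j\|d_j\|^2\le f_j$.

By (2.7), the claim implies
$$\nu_{j+1}\le4\nu_j\le Cf_j^{1-\delta/2}W_j^{(\delta-1)/2}\le CW_j^{1/2}.$$
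If instead $\mu_{j+1}\le\mu_j$, then $\nu_{j+1}\le\nu_j$. Consider a run converging to $0$. If $\mu_j$ increases infinitely often, these bounds give $\nu_k\to0$. If not, $\mu_k$ is bounded, and again $\nu_k\to0$. Hence $\lambda_k\to0$.

For small $z_0$, the bounds $r_k\le CW_0^{1/6}$ and $\|d_k\|\le Cr_k$ show by induction that the run stays in $U$. Then $\nu_k\le\max\{\mu_0W_0^{\delta/2},CW_0^{1/2}\}$, which proves the last assertion. □

**Lemma 4.2.** *Let $\delta<2$.*

(a) *An infinite run converging to $0$ is tangential or converges Q-superlinearly.*

(b) *For every $\kappa>0$, all sufficiently small $z_0\ne0$ with $\|\Pi z_0\|\ge\kappa\|z_0\|$ generate tangential runs.*

**Proof.** By (4.1), there is $\varepsilon_1>0$ with the following property. If $e_k\le\varepsilon_1r_k$ and $\lambda_k+r_k$ is small enough, a successful step satisfies
$$r_{k+1}\ge r_k/2,\qquad e_{k+1}\le C(\lambda_k+r_k)r_{k+1}\le\varepsilon_1r_{k+1}.\tag{4.2}$$

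(a) If $e_k\le\varepsilon_1r_k$ for arbitrarily large $k$, then (4.2) and Lemma 4.1 show that the run is tangential. Otherwise (4.1) gives $f(z_k+d_k)=o(f_k)$. By (2.3), all late iterations are successful, and $r_{k+1}\le e_{k+1}/\varepsilon_1=o(r_k)$.

(b) Suppose first that $e_0>\varepsilon_1r_0$. Then $\lambda_0\asymp r_0^\delta$, and (2.8) gives $z_0+d_0=\Pi z_0+o(r_0)$. By (4.1) and (2.3), the step is accepted, $z_1\neq0$, and $e_1=o(r_1)$.

Thus in all cases $e_k\le\varepsilon_1r_k$ for $k=0$ or $k=1$. By Lemma 4.1 and (4.2), this inequality persists and the run stays in $U\setminus\{0\}$. It is therefore infinite, converges to $0$ by Lemma 2.3, and is tangential by (4.2). □

**Theorem 4.1.** *Under Assumption 2.1, let $\delta<2$ and consider a tangential run.*

(a) *For every $\tau$, $\liminf r_{k+2}/r_k\ge2/3$.*

(b) *If $\delta<4/3$ or $\tau>65/81$, the run is slow.*

**Proof.** By (4.1),
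$$\|\Delta_k\|\le(1/3+o(1))r_k.\tag{4.3}$$

(a) It suffices to show that $\min\{\|\Delta_k\|/r_k,\|\Delta_{k+1}\|/r_{k+1}\}\to0$. Suppose that both ratios are bounded away from zero along a subsequence. For $j=k,k+1$, (2.8) gives $\lambda_j=O(r_j^4)$, and so $e_j=O(r_j^{4/\delta})=o(r_k^2)$. By (2.10), also $\|G'(z_k)d_k\|=o(r_k^2)$. Then (2.6) gives $\|\Delta_k\|=o(r_k)$, a contradiction.

(b) If $\delta<4/3$, then $\|\Delta_k\|\le C(e_k+r_k^{5-3\delta})=o(r_k)$. Hence $r_k^{1/k}\to1$, and the run is slow by Theorem 3.1.

Now let $\tau>65/81$, and suppose that case (i) of Theorem 3.1 holds. Choose $\alpha$ and $q$ with
$$2<\alpha<4/\delta,\qquad1-\tau<q<16/81.$$
If $e_k>r_k^\alpha$, then (2.7) and (2.8) give $\|\Delta_k\|\le C(e_k+r_k^{5-\alpha\delta})=o(r_k)$. If $e_k\le r_k^\alpha$, then $f_k=o(r_k^4)=o(W_k)$, so (1.3) gives $W_k\le qW_{k-1}$ for large $k$.

Let $n_k$ count the indices of the second kind before $k$. Using (4.3) at these indices, we obtain
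$$\log r_k\ge n_k\log(2/3)-o(k),\qquad\log W_k\le n_k\log q+O(1).$$
Since $W_k>\varepsilon_0r_k^4$ and $q<(2/3)^4$, this forces $n_k=o(k)$. Then $r_k^{1/k}\to1$, contradicting R-linear convergence. □

### 4.2. Parameters that give linear convergence

Define the open cone
$$\mathcal D=\{z:\ B(\Pi^\perp z)\ne0\text{ and }H'(\Pi z)|_T\text{ is nonsingular}\}.$$
For the problems of Section 5, its complement has measure zero.

**Theorem 4.2.** *Under Assumption 2.1, let $\mathcal K$ be a compact set of unit vectors in $\mathcal D$. For all sufficiently small $t>0$ and all $\zeta\in\mathcal K$, the run starting at $z_0=t\zeta$ has the following properties.*

(a) *If $4/3<\delta<2$ and $\tau<65/81$, every iteration is very successful and $r_{k+2}/r_k\to2/3$.*

(b) *If $2<\delta<3$, $\tau<1$ and $p_1<65/81$, every iteration is successful and $r_{k+1}/r_k\to2/3$.*

**Proof.** Constants may depend on $\mathcal K$, and $o(\cdot)$ refers to $t\to0$, uniformly in $\zeta$ and $k$. Let $\mathcal K'=\{\Pi\zeta/\|\Pi\zeta\|:\zeta\in\mathcal K\}$, which is well defined because $H'(0)=0$. For small $\varepsilon>0$, put
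$$\mathcal C=\{z:0<r\le\varepsilon,\ \operatorname{dist}(z/r,\mathcal K')\le\varepsilon\}.$$
On $\mathcal C$, the matrix with row blocks $G'(z)$ and $r^{-2}H'(z)=H'(z/r)$ has a bounded inverse. Hence $\|J^{-1}\|\le Cr^{-2}$ there. Also $\|B(z)\|\asymp r^2$ on $\mathcal C$.

We call a point *high* if $c_0r^2\le e\le r^2/c_0$. Here $c_0>0$ is fixed so small that $[2c_0,1/(2c_0)]$ contains all values of $\|B(z)\|/(4r^2)$ on $\mathcal C$ and of $\|B(\Pi^\perp\zeta)\|/\|\Pi\zeta\|^2$ on $\mathcal K$. We describe three kinds of steps.

*The first step.* We have $e_0\asymp t$ and $\lambda_0\asymp t^\delta$, with $1<\delta<3$. By (2.8), (2.10) and (2.4),
$$z_0+d_0=\Pi z_0+o(t),\qquad G(z_0+d_0)=B(\Pi^\perp z_0)+o(t^2).$$
By (2.3), this step is very successful. The point $z_1$ is high, and its direction is within $o(1)$ of $\mathcal K'$.

*A long step.* Let $z\in\mathcal C$, $e=O(r^2)$ and $\lambda=O(r^{4+\eta})$, where $0<\eta\le1$. Apply (2.12) with $h=\bar d$, using (2.13) and the bounds $\|E^{-1}\|\le Cr^{-4}$ and $\|E^{-1}J^T\|\le Cr^{-2}$. This gives $d=-z/3+O(r^{1+\eta})$. By (2.4) and (2.10), the trial point $z^+=z+d$ satisfies
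$$z^+=\tfrac23z+O(r^{1+\eta}),\qquad G(z^+)=\tfrac19B(z)+O(r^{2+\eta}).$$
Thus $z^+$ is high, and
$$f(z^+)=\frac{1+O(r^\eta)}{81}\|B(z)\|^2=\frac{1+O(r^\eta)}{16}\|B(z^+)\|^2.\tag{4.4}$$

*A short step.* Let $4/3<\delta<2$, let $z\in\mathcal C$ be high, and let $\underline\mu\le\mu\le\mu_0$. Then $\lambda\asymp r^{2\delta}$. Put $\sigma=\min\{3/2,5-2\delta\}>1$. By (2.8), (2.10) and (2.4),
$$z^+=z+O(r^\sigma),\qquad\|F(z^+)\|=O(r^{2\sigma}).\tag{4.5}$$
By (2.3), this step is very successful. The next LM parameter is $O(r^{2\sigma\delta})$, and
$$2\sigma\delta=\min\{3\delta,\ 4+2(2\delta-1)(2-\delta)\}>4.$$
So the next trial step is long, provided that $z^+\in\mathcal C$.

Take $\eta=\min\{\sigma-1,2\sigma\delta-4\}$ in case (a), and $\eta=\min\{1,2\delta-4\}$ in case (b). We prove by induction that $\rho_k\ge p_1$, so that $\mu_{k+1}\le\mu_0$, and that the following pattern holds for $k\geq1$. In (a), the odd steps are short and the even steps are long. In (b), all steps are long.

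While the pattern holds, $r_{k+2}\le\frac34r_k$, and step $k$ changes $z_k/r_k$ by $O(r_k^\eta)$. The total change of direction is therefore $O(t^\eta)$, so the iterates stay in $\mathcal C$. In (b), a high point has $\lambda=O(r^{2\delta})$, so its trial step is long. It remains to check the ratio test at the long steps.

**Case (a).** Let $k\ge2$ be even. By (4.5), $Pred_k\le f_k=o(r_k^4)$. For $k=2$, we have $W_2\ge(1-\tau)^2f_0\ge ct^2$, while the trial value is $O(t^4)$. So $\rho_2>p_2$.

For $k\ge4$, the point $z_{k-1}$ was produced by a long step. By (4.4) and (4.5),
$$W_k\ge(1-\tau)f_{k-1}=\frac{1-\tau+o(1)}{16}\|B(z_k)\|^2.$$
Using (4.4) again, together with $1-\tau>16/81$, we get
$$W_k-f(z_k+d_k)\ge\Big(\frac{1-\tau}{16}-\frac1{81}+o(1)\Big)\|B(z_k)\|^2\ge cr_k^4.$$
Hence $\rho_k>p_2$.

**Case (b).** We have $W_1\ge(1-\tau)f_0\ge ct^2$, while $Pred_1$ and the trial value are $O(t^4)$. So $\rho_1>p_2$. For $k\ge2$, (4.4) gives $f(z_k+d_k)/f_k=16/81+o(1)$. By (2.3), $\rho_k\ge65/81-o(1)>p_1$.

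This completes the induction. The stated limits follow from the formulas for $z^+$, since $r_k\to0$. □

**Remark 4.1.** (a) By Theorem 4.1(a), no tangential run has a smaller two-step factor than that of Theorem 4.2(a). By (4.4) and (4.5), the runs in Theorem 4.2(a) satisfy $\|F_{k+1}\|/\|F_k\|\to\infty$ along the even indices.

(b) Some restriction on the starting point is necessary in Theorem 4.2(a). For $\delta<2$ and any $\tau$, Lemmas 4.1, 3.1 and 3.2 show that every small $z_0\neq0$ with $f(z_0)\le\varepsilon_0\|z_0\|^4$ generates a slow run. This includes all small $z_0\ne0$ that solve the equations $G=0$ exactly.

## 5. Application to weighted linear complementarity problems

We consider the class of wLCPs used for the tests in [17], which comes from quadratic programming and weighted centering [13]:
$$Ax=b,\qquad s=Mx+h-A^Ty,\qquad x,s\ge0,\qquad x_is_i=w_i\quad(i=1,\dots,n).\tag{5.1}$$
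Here $A\in\mathbb R^{m\times n}$ and $w\ge0$. With $z=(x,s,y)$ and $\phi^c$ as in (1.4), the reformulation of [17] is
$$F(z)=\big(Ax-b,\ Mx+h-A^Ty-s,\ \phi^{w_1}(x_1,s_1),\dots,\phi^{w_n}(x_n,s_n)\big)=0.\tag{5.2}$$
Its Jacobian is Lipschitz on bounded sets [17, Theorem 4.1].

For a solution $z^*$, let $I_0=\{i:x_i^*=s_i^*=0\}$ and $I_+=\{i:x_i^*>0\}$, and define
$$T=\{(u,v,\omega):Au=0,\ v=Mu-A^T\omega,\ s_i^*u_i+x_i^*v_i=0\ \text{ for }i\notin I_0\}.$$

**Assumption 5.1.** (a) *$M$ is positive definite, $I_0\ne\emptyset$, and the columns of $A$ indexed by $I_+$ span $\mathbb R^m$.*

(b) *Every nonzero $(u,v,\omega)\in T$ has $u_i\ne0$ for some $i$ with $w_i>0$.*

Condition (b) says that the degenerate pairs are coupled to the pairs with positive weights.

**Lemma 5.1.** *Let Assumption 5.1 hold. Let $H$ consist of the components $\phi^0(x_i,s_i)$, $i\in I_0$, of (5.2), and let $G$ consist of the others. After $z^*$ is translated to the origin, Assumption 2.1 holds and the complement of $\mathcal D$ has measure zero.*

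**Proof.** The map $H$ is positively homogeneous of degree three in $z-z^*$, and $G$ is analytic near $z^*$. For $i\notin I_0$, put $\sigma_i=x_i^*+s_i^*>0$. At $(x_i^*,s_i^*)$, the gradient of $\phi^{w_i}$ is $3\sigma_i(s_i^*,x_i^*)$. Hence $T=\ker G'(z^*)$.

On $T$ we have $u_iv_i\le0$ for $i\notin I_0$, so
$$u^TMu=u^Tv\le u_{I_0}^Tv_{I_0}.$$
If $u=0$, then $v_{I_+}=0$, so $\omega=0$ by the rank condition, and $v=0$. Therefore $u_{I_0}^Tv_{I_0}>0$ on $T\setminus\{0\}$.

It follows that $H$ has no nonzero root in $T$, and that $(u,v,\omega)\mapsto u_{I_0}$ is injective on $T$. Since $\dim T\ge\ell=|I_0|$, this map is an isomorphism and $G'(z^*)$ is surjective. Moreover, $v_{I_0}=\tilde Mu_{I_0}$ on $T$, where $a^T\tilde Ma>0$ for all $a\neq0$.

For $i\notin I_0$, the Hessian of $\phi^{w_i}$ at $(x_i^*,s_i^*)$ is the quadratic form
$$6\sigma_i(u_i+v_i)^2-3\sigma_i(u_i^2+v_i^2)-3(x_i^*u_i+s_i^*v_i)^2/\sigma_i.$$
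On the tangent vector $(x_i^*,-s_i^*)$ it equals $-6\sigma_iw_i$. So Assumption 5.1(b) gives Assumption 2.1(c). On the normal vector $(s_i^*,x_i^*)$ it is at least $\frac94\sigma_i^3$. Extended by zeros, this vector lies in $T^\perp$. Thus the polynomial map $z\mapsto B(\Pi^\perp z)$ is nonzero almost everywhere.

It remains to show that the map $a\mapsto(\phi^0(a_i,(\tilde Ma)_i))_{i\in I_0}$ has a nonsingular Jacobian almost everywhere. By Ville's theorem of the alternative, there is $\bar a>0$ with $\tilde M\bar a>0$. Both partial derivatives of $\phi^0$ are positive in the open positive quadrant. So the Jacobian at $\bar a$ is $D_1+D_2\tilde M$ with positive diagonal matrices $D_1,D_2$, and it is nonsingular.

If $(\tilde Ma)_i\equiv\tilde M_{ii}a_i$, the $i$-th component is a nonzero multiple of $a_i^3$ on each side of $a_i=0$. Replacing it by $a_i^3$ does not change the set where the Jacobian is singular. After these replacements, the determinant is analytic outside a finite union of subspaces of codimension two. The complement of this union is connected and contains $\bar a$. Hence the determinant vanishes only on a null set. □

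A set has *density one* at $z^*$ if the fraction of the ball of radius $t$ around $z^*$ that it occupies tends to one as $t\to0$.

**Theorem 5.1.** *Let Assumption 5.1 hold, apply Algorithm 2.1 to (5.2), and put $r_k=\|z_k-z^*\|$. For each choice of parameters in the following table, the stated behavior holds for a set of starting points of density one at $z^*$.*

| Exponent | Other parameters | Behavior as $k\to\infty$ |
|---|---|---|
| $0<\delta\le10/9$ | any $\tau$ | $r_k\asymp k^{-1/(4-3\delta)}$ |
| $10/9<\delta<4/3$ | any $\tau$ | $r_k\asymp k^{-3/2}$ |
| $4/3\le\delta<2$ | $\tau>65/81$ | $r_k\asymp k^{-3/2}$ |
| $4/3<\delta<2$ | $\tau<65/81$ | $r_{k+2}/r_k\to2/3$ |
| $2<\delta<3$ | $\tau<1$, $p_1<65/81$ | $r_{k+1}/r_k\to2/3$ |

**Proof.** By Lemma 5.1, the results of Section 4 apply. For the first three rows, use Lemma 4.2(b) and Theorem 4.1(b), and let $\kappa\to0$. For the last two, use Theorem 4.2 with compact sets that exhaust the unit vectors of $\mathcal D$. □

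**Example 5.1.** Consider the problem
$$\min\ \tfrac12(x_1^2+x_2^2)-\log x_1\quad\text{subject to}\quad x_1+x_2=1,\ x\ge0.$$
Its optimality conditions are (5.1) with $M=I$, $A=(1,1)$, $b=1$, $h=0$ and $w=(1,0)$. The solution is $x^*=s^*=(1,0)$, $y^*=0$. The space $T$ is spanned by the vector with $u=(-1,1)$, $v=(1,3)$, $\omega=-2$, so Assumption 5.1 holds.

Take $\tau=0.5$, $p_1=0.25$ and $\theta\in\{0,0.5\}$, as in the tests of [17], and a starting point as in Theorem 5.1. The error is of order $1/k$ for $\delta=1$, and it decreases linearly for $\delta=1.5$ and $\delta=2.2$. For $\delta=1.5$, the convergence is still linear with $\tau=0.80$, but the error is of order $k^{-3/2}$ with $\tau=0.81$.

## 6. Conclusions

At the curved cubic singularities of Assumption 2.1, and for $\theta<1$, every infinite run of the nonmonotone LM method that converges to the solution is either at least R-linearly convergent or has an exact sublinear rate. For the wLCPs of Section 5 and $4/3<\delta<2$, the weight $\tau=65/81$ separates the two behaviors on a set of starting points of density one.

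These results are asymptotic. If $\underline\mu$ is very small, the stated rates may appear only at very small errors. We have not decided which case of Theorem 3.1 is typical for the parameters missing from Theorem 5.1, such as $\delta=2$, or $\tau=65/81$ with $4/3\le\delta<2$. The endpoint $\theta=1$, where (2.7) fails, is not covered.

## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, *Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity*, Adv. Comput. Math., 2019, 45, 2771–2806.

[2] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Program. Study, 1982, 16, 1–17.

[3] D. Davis, D. Drusvyatskiy and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

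[4] J. Y. Fan, *A modified Levenberg-Marquardt algorithm for singular system of nonlinear equations*, J. Comput. Math., 2003, 21(5), 625–636.

[5] J. Y. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption*, Computing, 2005, 74(1), 23–39.

[6] A. Fischer, A. F. Izmailov and M. Jelitte, *Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives*, Optimization Online, 2023.

[7] A. Fischer, A. F. Izmailov and M. V. Solodov, *Unit stepsize for the Newton method close to critical solutions*, Math. Program., 2021, 187, 697–721.

[8] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 1980, 35, 95–111.

[9] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 1986, 23(4), 707–716.

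[10] N. Z. Gu and J. T. Mo, *Incorporating nonmonotone strategies into the trust region method for unconstrained optimization*, Comput. Math. Appl., 2008, 55(9), 2158–2172.

[11] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *Critical solutions of nonlinear equations: local attraction for Newton-type methods*, Math. Program., 2018, 167, 355–379.

[12] C. Kanzow and L. Lehmann, *A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds*, arXiv:2605.26909, 2026.

[13] F. A. Potra, *Weighted complementarity problems-a new paradigm for computing equilibria*, SIAM J. Optim., 2012, 22(4), 1634–1654.

[14] H. Y. Wang and J. Y. Fan, *Convergence rate of the Levenberg-Marquardt method under Hölderian local error bound*, Optim. Methods Softw., 2020, 35(4), 767–786.

[15] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Comput. Suppl., 2001, 15, 239–249.

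[16] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 2004, 14(4), 1043–1056.

[17] L. Zhao and J. Tang, *Levenberg-Marquardt method with a general LM parameter and a nonmonotone trust region technique*, J. Appl. Anal. Comput., 2024, 14(4), 1959–1976.
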